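# The Price of Forgetting: Memory–Sample Trade-offs for Exploration in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that explores a large environment cannot keep a record of everything it has seen. In bandits this costs little, but an agent that controls a state must also remember how to return to the places it wants to explore. We determine the resulting cost for episodic Markov decision processes with deterministic transitions, $S$ states per step, $A$ actions and horizon $H\ge\log^2S$. With $m$ bits of memory, $H\le m\le S$, the number of episodes necessary and sufficient to find a good policy is $(S/m)^{\Theta(\log H)}$, up to a polynomial factor and logarithmic factors in $m$. In particular, $\tilde O(S+H)$ bits suffice to learn from $\tilde O(SA\,\mathrm{poly}(H)/\varepsilon^2)$ episodes. This is enough memory for one vector of values, but not for routes to the states in it. When $H$ is polynomial in $S$, a polylogarithmic reduction below $S$ bits makes the sample complexity superpolynomial. The lower bound holds even if the agent can save and restore states, which our algorithm never does.

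## 1 Introduction

Exploration in reinforcement learning (RL) is the task of steering an unknown system so that the resulting data reveal a good policy. We study it for agents with limited memory. The environment is an episodic Markov decision process (MDP) with $S$ states at each of $H$ steps, $A$ actions and deterministic transitions. An optimal policy is then a sequence of $H$ actions, so any memory needed beyond $H\log A$ bits is spent on finding the policy.

An exploring agent uses memory for two purposes. It must *recognize* states it has already met, since exponentially many action sequences can lead to the same state. It must also be able to *return* to the states from which it wants to continue. Recognizing the states of one step takes $S$ bits. Storing routes to all of them can take $SH$ bits. Which of these costs is unavoidable, and how many episodes does an agent need when it cannot pay them?

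To our knowledge, existing results do not answer these questions. Provably efficient tabular algorithms, including model-free ones, keep at least one entry per state and step (Jin et al., 2018; Li et al., 2021). Space-efficient graph algorithms do better (Savitch, 1970; Barnes et al., 1998), but assume that a stored node can be inspected at will. If we repair them by storing a route with each node, $m$ bits give roughly $(SH/m)^{\log H}$ episodes, which is superpolynomial at $m=S$. The lower bounds for graph traversal of Edmonds et al. (1999) are stated in terms of the total number of nodes. They do not separate the width $S$ from the depth $H$, and hence do not separate the two uses of memory.

We show that recognition is the only unavoidable cost. First, an agent with $m\ge H$ bits needs
$$\Big(\frac{cS}{m\log H}\Big)^{\Omega(\log H)}$$
episodes, where $c>0$ is an absolute constant. This holds even if it can restore saved states and its entire log is passed to an unrestricted planner. Second, for every $B\le S$ we give an algorithm that uses $\tilde O(B+H)$ bits and
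$$\tilde O\Big(\frac{SAH^8}{\varepsilon^2}\,\big(1+\lceil S/B\rceil\big)^{\lceil\log H\rceil}\Big)$$
episodes, all started at the initial state. Each halving of the memory below $S$ therefore costs a factor $H^{\Theta(1)}$. If only the total number $n$ of states is prescribed, the memory needed for polynomial sample complexity is $n/2^{\Theta(\sqrt{\log n})}$. With stochastic transitions, a simple argument shows that $\Omega(SH)$ bits are needed to avoid exponential sample complexity.

These results bear on methods that explore from an archive of visited states, such as Go-Explore (Ecoffet et al., 2021). In the worst case, no rule for compressing or evicting entries lets such a method stay efficient with an archive much smaller than one layer of the MDP. On the other hand, the archive needs to contain neither simulator snapshots nor full trajectories.

## 2 Notation and Background

**Notation.** We write $[n]=\{0,\dots,n-1\}$. Logarithms are in base two, and $\tilde O$ hides polylogarithmic factors in $S,A,H,1/\varepsilon,1/\delta$.

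A *deterministic MDP* has layers $0,\dots,H$, with $H\ge2$, each containing $S$ states. States in different layers are distinct. Each of the $A\ge2$ actions takes a state in layer $h<H$ to a fixed state in layer $h+1$ and produces an independent Bernoulli reward. Rewards in $[0,1]$ reduce to this case by randomized rounding. The transitions and mean rewards are unknown. An episode starts at a known state $s_0$ in layer $0$, and the agent observes all its states and rewards.

The value of a policy is its expected total reward. A policy is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the best value. For states $x$ and $y$, let $\rho(x,y)$ be the largest total mean reward of an action sequence leading from $x$ to $y$. We set $\rho(x,y)=-\infty$ if there is no such sequence.

## 3 Memory-Bounded Exploration

To make the lower bounds as strong as possible, we charge only for information carried from one episode to the next.

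**Definition 1 ($m$-bit learner).** An $m$-bit learner has a random seed $\omega$ and begins episode $t$ with a memory $\xi_t\in\{0,1\}^m$, where $\xi_1$ is fixed. Its actions in episode $t$, and the next memory $\xi_{t+1}$, are arbitrary functions of $t$, $\omega$, $\xi_t$ and the observations made so far in that episode. After $N$ episodes it outputs a policy, which may depend on $\omega$ and on the complete log.

A learner is *$(\varepsilon,\delta)$-correct* if, in every MDP of the class considered, its output is $\varepsilon$-optimal with probability at least $1-\delta$. We write $N^*(m)$ for the smallest number of episodes of an $(\varepsilon,\delta)$-correct $m$-bit learner.

**Access mechanisms.** We consider two ways of starting episodes.

- *Online access.* Every episode starts at $s_0$.
- *Access with bookmarks.* The triple $(t,\omega,\xi_t)$ also specifies a set of at most $m$ bookmarked states, initially empty. Episode $t$ may start at $s_0$ or at any bookmark. For every value of the memory, each bookmark held after an episode must have been held before it or visited during it.

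Bookmarks model a simulator whose state can be saved and restored. Our algorithm uses none of the extra freedom in these definitions. It has online access, respects its memory bound at every step, and computes its output from its memory.

## 4 Lower Bounds

Our first result bounds the number of episodes needed when the memory is smaller than a layer.

**Theorem 1 (Quasi-polynomial sample complexity below one layer of memory).** *Let $\log^2S\le H\le m$ and $\varepsilon,\delta\in(0,1/2]$. Define*
$$R=\frac{S}{2^{35}\,m\log H},\qquad d=\Big\lfloor\log\frac{H}{1+\lceil\log_AS\rceil}\Big\rfloor ,$$
*and assume $R\ge1$. Then $d\ge\frac14\log H$, and for deterministic MDPs*
$$N^*(m)\ge R^{d/3}.$$
*If $A\ge\sqrt S$, then $N^*(m)\ge R^{d/2}$. Both bounds hold with bookmarks and with deterministic rewards.*

The hard MDP is built recursively from parallel lanes. A lane of level $j$ begins with a lane of level $j-1$ and then branches into $K$ further lanes of level $j-1$. One of these continues. The others are decoys that end in a trap. All lanes draw their decoys from a small shared pool, which keeps the MDP narrow.

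The agent can recognize a decoy by following it to its end, or by seeing it offered twice. Both methods require traversing many lanes of the lower level, and there is too little memory to keep what is learned. Each level thus doubles the horizon and multiplies the work by $\Omega(K)$. This inductive strategy is due to Edmonds et al. (1999), and we compare the results in Section 6. All proofs are in the appendix.

With stochastic transitions, reaching the reward even once may require a policy that does not fit in memory. This gives a stronger bound by a simple counting argument.

**Proposition 1 (Exponential sample complexity with stochastic transitions).** *Let $S,H\ge3$, $m\le(S-2)(H-2)/10$, $\varepsilon<1/2$ and $\delta\le1/4$. For MDPs with stochastic transitions and online access, $N^*(m)\ge\frac14(8/7)^{H-2}$.*

## 5 Upper Bounds

We now give an algorithm whose exponent matches Theorem 1 up to a constant. By appending dummy steps, we may assume that $H$ is a power of two. Fix an integer $1\le B\le S$, and partition every layer into $\Gamma=\lceil S/B\rceil$ *blocks* of at most $B$ consecutively numbered states.

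The algorithm searches for midpoints of routes one block at a time, as in Barnes et al. (1998). It stores routes only as a tree of waypoints, and rediscovers the missing parts when needed. Rediscovery itself requires routes, so its timing matters. During a search of length $g$, we allow waypoints at distance $\Delta$ behind the target to be about $g^2/\Delta$ apart. The distant past, where the tree is kept thin, is stored in detail. The recent past, where the tree is wide, is stored sparsely.

A *skeleton* consists of:

- layers $0=h_0<\dots<h_k=h$;
- nonempty sets $C_i$ of states in layer $h_i$, with $C_0=\{s_0\}$;
- for each state in $C_i$, $i\ge1$, a *parent* in $C_{i-1}$ from which it is reachable.

The intervals $[h_{i-1},h_i]$ are its *gaps*, and their lengths are powers of two. The states in $C_k$ are its *tips*. Its *excess* is $\sum_i(|C_i|-1)$. A skeleton of excess $e$ contains at most $H+1+e$ states.

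There are two mutually recursive procedures. Each receives a skeleton $\mathcal T$ ending in a layer $h$, a score $\phi(x)$ for each tip, a power of two $g$, and a set $W$ of states in layer $h+g$. For each $y\in W$, it either reports that no tip reaches $y$, or returns an estimate of $\max_x\{\phi(x)+\rho(x,y)\}$ together with a tip that reaches $y$. Calls work on copies of their arguments.

**Bisect$(\mathcal T,\phi,g,W)$**, for $g\ge2$. For each block $Z$ of layer $h+g/2$:

1. Call Extend$(\mathcal T,\phi,g/2,Z)$. If no state of $Z$ is reached, move to the next block.
2. Append the reached states to a copy of $\mathcal T$. Use the returned tips as their parents and the returned estimates as their scores. Call Extend on this skeleton with length $g/2$ and targets $W$.

For each $y\in W$, return the largest estimate found in step 2, the corresponding state $z$ in layer $h+g/2$ (the *midpoint*), and the parent of $z$.

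**Extend$(\mathcal T,\phi,g,W)$.** We refer to the case $g=1$ as a *base call*. In a base call all gaps will have length one. For each tip $x$, recover actions along its chain of ancestors by trying the $A$ actions at each step. Then play each action at $x$ in $n_0$ fresh episodes. For each $y\in W$, return the tip $x$ and the action leading from $x$ to $y$ that maximize $\phi(x)$ plus the empirical mean reward, together with this sum.

For $g\ge2$, define the *urgency* of a gap $[a,b]$ of length at least two as
$$(b-a)(h+g-a).$$
Gaps of length one have urgency zero. A gap is *urgent* if its urgency exceeds $g^2$. The *load* of the call is the least power of two $\nu\ge1$ such that all urgencies in $\mathcal T$ are at most $\nu g^2$. Proceed as follows.

1. Partition the tips into at most $2\nu$ groups, each of which forms, with its ancestors, a skeleton of excess at most $B/\nu$ (Lemma 2). Run steps 2 and 3 on each of these skeletons in turn.
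2. While there is an urgent gap, take the leftmost one, $[a,b]$. Call Bisect on the skeleton truncated at layer $a$, with zero scores, length $b-a$, and the stored states of layer $b$ as targets. Insert the returned midpoints as a new layer and update the parents accordingly.
3. Call Bisect on the resulting skeleton with scores $\phi$, length $g$ and targets $W$.

For each $y\in W$, return the largest estimate found in step 3 and its tip.

**The main algorithm.** Starting from the skeleton $\{s_0\}$ with score zero, call Extend with length $H$ on each block of the last layer. Select the state $y$ with the largest estimate. Next, *complete* the skeleton $(s_0,y)$: repeatedly bisect its leftmost gap of length at least two, as in step 2, until none remains. Finally, use one base call per step to choose an action along the resulting path.

**Theorem 2 (Exploration without storing routes).** *For every $1\le B\le S$ and $\varepsilon,\delta\in(0,1)$, there is a choice of $n_0$ for which this algorithm is $(\varepsilon,\delta)$-correct on deterministic MDPs. It has online access, uses*
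$$O\Big((B+H)\log H\,\log\frac{SAH}{\varepsilon\delta}\Big)$$
*bits at all times, and runs*
$$\tilde O\Big(\frac{SAH^8}{\varepsilon^2}\big(1+\lceil S/B\rceil\big)^{\lceil\log H\rceil}\Big)$$
*episodes. In particular, $\tilde O(S+H)$ bits and $\tilde O(SAH^9/\varepsilon^2)$ episodes suffice.*

The next two statements combine the bounds. They hold under either access mechanism.

**Corollary 1 (The trade-off and its threshold).** *Fix $A\ge2$ and $\varepsilon,\delta\in(0,1/2]$. There are constants $c_1,c_2>0$ such that, for large $S$, $H\ge\log^2S$ and $H\log^3S\le m\le S/\log^3S$,*
$$(S/m)^{c_1\log H}\le N^*(m)\le S\,(S/m)^{c_2\log H}.$$
*Moreover, let $H=\lceil S^\alpha\rceil$ for a fixed $\alpha\in(0,1)$. Then $O(S\log^2S)$ bits allow polynomial sample complexity, while $o(S/\log S)$ bits do not.*

**Corollary 2 (A bound on the total number of states).** *Consider deterministic MDPs with two actions and horizon at most $\sqrt n$, whose layers have known sizes summing to at most $n$. Let $\varepsilon=\delta=1/4$ and fix $C\ge1$. For large $n$, the worst-case sample complexity with $\lfloor n2^{-C\sqrt{\log n}}\rfloor$ bits is $n^{\Theta(C^2)}$, where the constants in $\Theta$ are absolute.*

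## 6 Related Work

The closest lower bound is that of Edmonds et al. (1999). They study directed reachability for node-named jumping automata on graphs (Cook and Rackoff, 1980; Poon, 1993), a model close to our access with bookmarks. For graphs with $n$ nodes and space $m\le n^{1-\Omega(1)}$, they prove that time $2^{\Omega(\log^2(n/m))}$ is necessary. This already yields quasi-polynomial lower bounds for exploration in some parameter ranges. For larger $m$, their exponent loses a factor $\log\log n$.

We take from their work the recursive hiding of private paths among shared ones, and the induction on the progress made in short time intervals. The union bound over memory contents goes back to Borodin and Cook (1982). Our construction uses two copies of the previous level, and the number of lanes grows only additively with the level. This gives a bound for every $H\ge\log^2S$, with memory as large as a constant times $S/\log H$. It also avoids the $\log\log n$ loss, which is what makes Corollary 2 tight.

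On the algorithmic side, the midpoint recursion is due to Savitch (1970). Barnes et al. (1998) introduced its blockwise form and combined it with sparse landmark layers to solve reachability in polynomial time and space $n/2^{\Theta(\sqrt{\log n})}$. We reuse the landmarks in Corollary 2. Recovering an optimal path by bisection is due to Hirschberg (1975), and frontier search applies it to implicit graphs (Korf et al., 2005). All of these methods can expand a stored node directly. The urgency rule, the splitting of skeletons and their analysis remove that assumption at polynomial cost.

In RL, polynomial exploration of deterministic systems with tabular memory is classical (Koenig and Simmons, 1993). Space complexity has mainly served to distinguish model-free from model-based methods (Strehl et al., 2006; Jin et al., 2018; Li et al., 2021), with a table of action values as the target size. For identifying a good arm in a bandit, storing very few arms suffices (Assadi and Wang, 2020). Memory–sample trade-offs for independent samples have a large literature, including the lower bound for parity learning of Raz (2016); see also the survey of Berg et al. (2024). Those learners do not choose their data, whereas ours can revisit any transition to which it can find the way.

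## 7 Conclusion

We have characterized the sample complexity of memory-bounded exploration in deterministic MDPs, up to a constant in the exponent, a polynomial factor, and logarithmic factors in the memory. For polynomially long horizons with $H\le S$, the critical amount of memory is the size of one layer. Routes can be recomputed at polynomial cost, while forgetting which states have been seen has a quasi-polynomial cost.

We have not determined the constant in the exponent. When $H$ and $S/m$ are polynomial in $S$, our bounds place the coefficient of $\log(S/m)\log H$ between $1/3$ and $1$, and between $1/2$ and $1$ for large action sets. We also made no attempt to optimize the power of $H$ in Theorem 2.

# Appendix

## A A bound on finding private lanes among shared decoys

This section analyzes one level of the construction as a query game with no memory restriction. Let $m\ge1$, let $K\ge12$ be a multiple of four, and set
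$$Q=mK/4,\qquad D=2^{16}QK .$$

A *wiring* with $w$ inputs is generated as follows. Draw a uniformly random injection $\sigma:[w]\to[w+D]$. The elements of $[w+D]$ are *lanes*, and the $D$ lanes outside the image of $\sigma$ are *decoys*. Independently for each input $u$, draw a *list* of $K$ lanes. A uniformly random position holds $\sigma(u)$, and the other positions hold independent uniform decoys.

A deterministic player faces finitely many independent wirings, whose lanes are regarded as distinct. It adaptively makes at most $Q$ distinct queries of two types:

- A *read* reveals the list of a chosen input.
- A *probe* of a lane $v$ reveals $\sigma^{-1}(v)$, or that $v$ is a decoy.

A *hit* is a probe of a non-decoy lane that occurs in a previously read list.

**Lemma 1.** *The player makes $7m$ or more hits with probability at most $2^{1-3m}$.*

*Proof.* At any moment, call a lane *repeated* if it occupies at least two positions in the lists read so far. Repeated lanes are decoys. The *candidates* of a read list are its lanes that are neither repeated nor already probed. Every hit probes a candidate, and each list yields at most one hit.

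**Claim.** Given the past, a probe of a candidate of a list with $k$ candidates is a hit with probability at most $1/k$.

*Proof of the claim.* Given $\sigma$, the list of $u$ equals a specified sequence with probability $K^{-1}D^{-(K-1)}$ if the sequence has $\sigma(u)$ in one position and decoys elsewhere. Otherwise the probability is zero. Probe answers are determined by $\sigma$. Hence the posterior of $\sigma$ is uniform over the injections consistent with the answers so far.

Let $v\ne v'$ be candidates of the list of $u$, and let $\sigma$ be consistent, with $\sigma(u)=v$. Then $v'$ is a decoy, so changing $\sigma(u)$ to $v'$ gives another injection. It is consistent, because neither lane has been probed or occurs in any other revealed position. This change is reversible, so all candidates are equally likely to be $\sigma(u)$. Any candidate other than $\sigma(u)$ is a decoy, which proves the claim.

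Just before a hit, its list satisfies at least one of the following:

(a) it has at least $K/2$ candidates;

(b) it contains at least $K/4$ lanes that have been probed and are not repeated;

(c) at least $K/4$ of its positions hold repeated lanes.

We bound the three types separately, using $\binom{Q}{3m}\le(eK/12)^{3m}$.

*Type (a).* Each query is a hit of this type with conditional probability at most $2/K$. The probability of at least $3m$ such hits is therefore at most
$$\binom Q{3m}(2/K)^{3m}\le(e/6)^{3m}\le2^{-3m}.$$

*Type (b).* Charge the hit to the probes of the lanes in condition (b). A probed lane can be charged only by the first read list in which it occurs. There are thus at most $4Q/K=m$ such hits.

*Type (c).* Number the decoys of each wiring by $[D]$. Draw a $Q\times(K-1)$ array of independent uniform elements of $[D]$, and use row $t$ to fill the decoy positions of the $t$-th list read. This gives the correct distribution, since unread lists are independent of the past given the injections. Call a row *crowded* if at least $K/4$ of its entries have a value that also occurs in another position of the array. Each hit of type (c) corresponds to a different crowded row.

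Fix $3m$ rows and expose the array one entry at a time, with these rows last. Suppose they are all crowded. Then at least $3mK/4$ of their entries have a value that occurs more than once. At least half of these entries equal an earlier entry: if a value occurs outside the fixed rows, all its occurrences inside do, and otherwise all but the first do. Each entry equals an earlier one with conditional probability at most $QK/D=2^{-16}$. A union bound over subsets of entries shows that the fixed rows are all crowded with probability at most
$$2^{3mK}\,(2^{-16})^{3mK/8}=2^{-3mK}.$$
Hence there are $3m$ crowded rows with probability at most $(eK2^{-K}/12)^{3m}\le2^{-3m}$.

Outside the two exceptional events, the number of hits is less than $3m+m+3m$. ∎

## B Lower Bound Proofs

### Proof of Theorem 1

**Parameters.** Let $\lambda=\lceil\log_AS\rceil$. Since $R\ge1$, we have $S\ge2^{35}$ and $35^2\le H\le m\le S$. Also $\lambda+1\le\log S+2\le2\sqrt H$. Therefore
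$$\tfrac14\log H\le\tfrac12\log H-2\le d\le\log H-1 .$$
Set $L=\lceil2R^{1/2}\rceil$ if $A\ge\sqrt S$, and $L=\lceil2R^{1/3}\rceil$ otherwise. Let
$$K=36L,\qquad Q=mK/4=9mL,\qquad D=2^{16}QK,\qquad w_j=(d-j+1)D .$$
We will show that $L^d$ episodes do not suffice.

**Construction.** Every layer contains a *trap*, from which all actions lead to the next trap. Any transition left unspecified leads to a trap.

For $q\le S$, a *$q$-way selector* is a tree that reads $\lambda$ actions as the base-$A$ digits of a number, most significant first. If the number is $i<q$, the last action leads to the selector's $i$-th target. Its states are the proper prefixes of such numbers, so it has at most $\lceil q/A\rceil$ states per layer.

A *gadget of level $j$* occupies consecutive layers. Its first layer has entries and its last layer has exits, both indexed by $[w_j]$. A gadget of level $0$ is a single layer whose entries are also its exits. For $j\ge1$, we have $w_{j-1}=w_j+D$. A gadget of level $j$ has its own independent wiring with $w_j$ inputs and consists of four parts:

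1. A *front* gadget of level $j-1$, whose first $w_j$ entries are the entries of the new gadget.
2. For each $u\in[w_j]$, a $K$-way selector rooted at exit $u$ of the front gadget. Its targets are the entries of the back gadget named in the list of $u$.
3. An independent *back* gadget of level $j-1$.
4. A layer of $w_j$ exits. Every action at exit $\sigma(u)$ of the back gadget leads to exit $u$.

The names of the states do not depend on the wirings. Induction on $j$ gives the following property.

> **(P)** Each state of a gadget reaches at most one of its exits, and entry $u$ reaches exit $u$.

The MDP begins with a $D$-way selector rooted at $s_0$, whose targets are the entries of one gadget of level $d$. Let $M_\emptyset$ be this MDP with all rewards zero. Let $M_u$ be the same MDP, except that every action at the final exit $u\in[D]$ gives reward one. By (P), the optimal value of $M_u$ is one.

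A gadget of level $j$ spans $(2^j-1)(\lambda+1)$ steps. With the initial selector and the rewarded step, we use $2^d(\lambda+1)\le H$ steps.

Each layer has at most $(d+1)D\lceil K/A\rceil+1$ states, where $D=324\cdot2^{16}mL^2$. If $A<\sqrt S$, then $\lceil K/A\rceil\le18L$ and $L^3\le27R$, so this is at most $2^{29}L^3m\log H\le S$. If $A\ge\sqrt S$, then $L^2\le9R$ gives $(d+1)D+1\le S$. In that case $K^2\le D\le S$, so $\lceil K/A\rceil=1$. The construction therefore fits in both cases.

**Runs as query players.** Fix the seed $\omega$ and run the learner on the random MDP $M_\emptyset$ for $L^d$ episodes. For $0\le j\le d$, divide these episodes into consecutive *$j$-periods* of length $L^j$.

Fix $j\ge1$, a $j$-period, and a string $\xi\in\{0,1\}^m$. Consider the run through this period that starts with memory $\xi$. Condition on the wirings of all levels other than $j$. The run is then a deterministic player against the wirings of level $j$:

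- When it first visits a state of a level-$j$ selector, including the root, it reads the corresponding list.
- When it first visits an exit of the back part of a level-$j$ gadget, it probes that lane.

No other transitions depend on these wirings. Stop the player just before it would make query $Q+1$. Call the period and string *bad* if the stopped player makes at least $7m$ hits. By Lemma 1, this has probability at most $2^{1-3m}$.

There are $\sum_{j=1}^dL^{d-j}\le L^d$ periods with $j\ge1$. Moreover, $\log L^d\le\log^2S\le m$. Let $\mathcal E$ be the event that no period and string are bad. A union bound gives
$$\mathbb P(\mathcal E^c)\le2^m\cdot2^m\cdot2^{1-3m}=2^{1-m}.$$

**Claim.** On $\mathcal E$, the actual run visits at most $8m$ distinct exits of level-$j$ gadgets during each $j$-period.

*Proof of the claim.* A $0$-period is one episode. It visits at most $2^d\le m$ exits of level $0$.

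Now consider a $j$-period with $j\ge1$. Call the bookmarks held at its start *initial*. By the rule for bookmarks, every state visited in the period is the end of a path of states already visited in the period, beginning at $s_0$ or at an initial bookmark.

By induction, the period visits at most $8mL$ distinct exits of level $j-1$. Every probe corresponds to one such exit. So does every read, unless its selector contains an initial bookmark. The run therefore makes at most $8mL+m\le Q$ queries. Thus the player associated with the actual starting memory is not stopped early. On $\mathcal E$, it makes fewer than $7m$ hits.

Suppose that exit $u$ of a level-$j$ gadget is visited, and that no initial bookmark inside this gadget reaches it. Then exit $\sigma(u)$ of the back gadget was visited. The path to its first visit came through one of the gadget's selectors and, by (P), through entry $\sigma(u)$ of the back gadget. Lane $\sigma(u)$ had therefore appeared in a read list, and its probe was a hit.

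The gadgets of level $j$ occupy disjoint layers. By (P), the initial bookmarks account for at most $m$ further exits. The total is at most $8m$, which proves the claim.

**Finding the reward.** Draw $U$ uniformly from $[D]$, independently of everything else. Unless the run on $M_\emptyset$ visits final exit $U$, the runs on $M_\emptyset$ and $M_U$ have the same log and the same output. On $\mathcal E$, at most $8m$ final exits are visited.

The policy output on $M_\emptyset$ is independent of $U$. There are at most two final exits that it reaches with probability at least $1/2$. Hence the output on $M_U$ is $\varepsilon$-optimal with probability at most
$$2^{1-m}+\frac{8m+2}{D}<\frac12 .$$
This holds for every seed. Averaging over seeds shows that the learner fails with probability greater than $1/2$ on some fixed MDP. A learner that uses fewer episodes can be padded, so $N^*(m)>L^d$. Both bounds follow from the choice of $L$. ∎

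### Proof of Proposition 1

Each layer has a trap and $S-1$ live states. Every action at $s_0$ leads to a uniformly random live state. Each live state in layers $1,\dots,H-2$ has an independent, uniformly random secret action. That action leads to a uniformly random live state, and all others lead to the trap, which cannot be left. At the live states of layer $H-1$, a common action $a^*$, uniform in $\{0,1\}$, gives reward one. All other rewards are zero.

Fix the seed. Given the secret actions, let $p_{t,\xi}$ be the probability that episode $t$, started with memory $\xi$, is live in layer $H-1$. Let $k=\lfloor(S-1)/2\rfloor$. Then $\mathbb E[p_{t,\xi}^k]$ is the probability that $k$ independent copies of this episode, run in the same random MDP, are all live there.

Expose the copies layer by layer, and one at a time within each layer. With conditional probability at least $1/2$, a surviving copy is at a state that no earlier copy occupies. Its action is then wrong with probability at least $1/2$. Hence $\mathbb E[p_{t,\xi}^k]\le(3/4)^{k(H-2)}$. Since $m/k\le(H-2)/5$, Jensen's inequality gives
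$$\mathbb E\max_\xi p_{t,\xi}\le\Big(\sum_\xi\mathbb E[p_{t,\xi}^k]\Big)^{1/k}\le2^{m/k}(3/4)^{H-2}\le(7/8)^{H-2}.$$

If no episode is live in layer $H-1$, the log does not depend on $a^*$. A policy has value above $1/2$ for at most one choice of $a^*$, while the optimal value is one. The average success probability after $N$ episodes is therefore at most $1/2+N(7/8)^{H-2}$. This must be at least $3/4$. ∎

## C Upper Bound Proofs

We begin with the splitting step of Extend.

**Lemma 2.** *Let a skeleton have excess at most $2B$, and let $\nu$ be a positive integer. Its tips can be partitioned into at most $2\nu$ groups, each of which forms, with its ancestors, a skeleton of excess at most $B/\nu$.*

*Proof.* List the tips in depth-first order. Let $e_i$ be the number of stored layers in which the ancestors of tips $i$ and $i+1$ differ, counting a tip as its own ancestor. Tips with a common ancestor are consecutive. The excess of an interval of tips is therefore the sum of the $e_i$ inside it, and $\sum_ie_i\le2B$.

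Scan the tips and open a new group whenever the next tip would raise the excess above $B/\nu$. For each closed group, its own $e_i$ and the one that closed it sum to more than $B/\nu$. These sets of indices are disjoint, so fewer than $2\nu$ groups are closed. ∎

A call of Extend is *legal* if all gaps have length at most $g$, the excess is at most $2B$, and $|W|\le B+1$. A call of Bisect is legal if all gaps have length at most $g/2$, the excess is at most $B$, and $|W|\le B+1$.

**Lemma 3.** *A legal call terminates and makes only legal calls. Whatever rewards are observed, it identifies exactly the targets reachable from its tips. Each such target is reachable from the returned tip, through the returned midpoint in the case of Bisect.*

*Proof.* We use induction on $g$, treating Bisect before Extend for each $g\ge2$. In a legal base call all gaps have length one, so the algorithm can reach every tip and try every action there.

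In Bisect, the first call for each block is legal. The appended layer adds a gap of length $g/2$ and increases the excess by less than $B$, so the second call is legal too. Every path from a tip to a target crosses some block of the middle layer, which gives correctness.

Now consider Extend with $g\ge2$, and fix a group. Each half of a gap has at most half its urgency. An original gap is therefore cut into at most $\nu$ pieces, and step 2 ends. An inserted layer has no more states than the layer at the right end of the gap being cut. Hence the excess never exceeds $\nu\cdot B/\nu=B$. In particular, every stored layer has at most $B+1$ states.

Let $[a,b]$ be the leftmost urgent gap. Any earlier gap $[a',b']$ of length at least two satisfies
$$b'-a'\le\frac{g^2}{h+g-a'}<\frac{g^2}{h+g-a}<b-a .$$
Since lengths are powers of two, all earlier gaps have length at most $(b-a)/2$. The call in step 2 is therefore legal. Each of its targets is reachable from its old parent, so it receives a midpoint. The result is again a skeleton with the same tips.

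A gap of length $g$ has urgency at least $2g^2$, so none remains after step 2. The call in step 3 is thus legal. Correctness follows because the groups cover all tips. ∎

**Lemma 4.** *Suppose all empirical mean rewards are within $\eta$ of the true means. If a legal call returns the estimate $\hat v$ and tip $x$ for a target $y$, then*
$$\max_{x'}\{\phi(x')+\rho(x',y)\}-\eta g\le\hat v\le\phi(x)+\rho(x,y)+\eta g .$$
*For Bisect with midpoint $z$, the right inequality also holds with $\rho(x,z)+\rho(z,y)$ in place of $\rho(x,y)$.*

*Proof.* For base calls this is immediate. For Bisect, apply the induction hypothesis to its two calls, each with error $\eta g/2$, and use
$$\rho(x,y)=\max_z\{\rho(x,z)+\rho(z,y)\},$$
where $z$ ranges over the middle layer. In Extend, step 2 changes neither the tips nor their scores. The output is a maximum of outputs of Bisect over a partition of the tips, so both inequalities are preserved. ∎

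The next lemma is the reason for the urgency rule. A call can have a large load only if it is much shorter than the call that created it, and the saving in length pays for the load. Let $X=64(\Gamma+1)$.

**Lemma 5.** *A legal call of Extend with length $g$ and load $\nu$ results in at most $\nu^2X^{\log g}$ base calls. A base call is assigned load one.*

*Proof.* The case $g=1$ is clear. Let $g\ge2$ and fix one of the at most $2\nu$ groups.

Every interval $[a,b]$ bisected in step 2 or 3 satisfies $(b-a)(h+g-a)\le\nu g^2$. In step 2 this holds because the interval lies in an original gap. In step 3 the left side equals $g^2$. The bisected intervals of length $g/2^i$ thus lie within distance $\nu g2^i$ of layer $h+g$. Their interiors are disjoint, so there are at most $\nu4^i$ of them.

Each such interval generates at most $2\Gamma$ calls of Extend with length $g/2^{i+1}$. We bound the load of such a call. Its target layer is at most $h+g$. The gaps before layer $a$ are not urgent in the current call, so their urgency in the new call is also at most $g^2$. The gap appended by Bisect, if present, has urgency at most $(b-a)^2/2\le g^2$. The new load is therefore at most
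$$g^2/(g/2^{i+1})^2=4^{i+1}.$$

By induction, the number of base calls is at most
$$2\nu\sum_{i=0}^{\log g-1}\nu4^i\cdot2\Gamma\cdot16^{i+1}X^{\log g-i-1}
\le\nu^2X^{\log g}\,\Gamma\sum_{i\ge1}\Big(\frac{64}{X}\Big)^i
=\nu^2X^{\log g}. \qquad ∎$$

For a skeleton with one state per stored layer, define its *value* as the sum of $\rho$ over consecutive states.

**Lemma 6.** *Consider a gap of length $g$ in such a skeleton, and suppose all earlier gaps have length one. Completing this gap uses at most $X^{\log g}$ base calls. Under the assumption of Lemma 4, it lowers the value by at most $2\eta g\log g$.*

*Proof.* The leftmost gap of length at least two is always preceded only by gaps of length one. Every call of Bisect is therefore legal, and its calls of Extend have load at most two. There are $2^i$ bisections of length $g/2^i$. By Lemma 5, the number of base calls is at most
$$\sum_{i=0}^{\log g-1}2^i\cdot2\Gamma\cdot4X^{\log g-i-1}\le\frac{8\Gamma}{X-2}X^{\log g}\le X^{\log g}.$$
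By Lemma 4, a bisection of length $g'$ with one tip and one target lowers the value by at most $2\eta g'$. The lengths of all bisected intervals sum to $g\log g$. ∎

### Proof of Theorem 2

Padding less than doubles the horizon and replaces $\log H$ by $\lceil\log H\rceil$. We may therefore assume that $H$ is a power of two.

**Episodes.** By Lemmas 5 and 6, the three phases of the main algorithm make at most
$$\Gamma X^{\log H}+X^{\log H}+H\le3\Gamma X^{\log H}$$
base calls. Each has at most $2B+1\le3B$ tips. Since $\Gamma B\le2S$, the number of empirical means computed is at most $J=18SAX^{\log H}$. Set
$$\eta=\frac{\varepsilon}{2H(\log H+2)},\qquad n_0=\Big\lceil\frac{\ln(2J/\delta)}{2\eta^2}\Big\rceil=\tilde O(H^2/\varepsilon^2).$$
Each tip costs at most $AH$ episodes to recover its route and $An_0$ episodes to estimate rewards. The total is at most $J(H+n_0)$. Since $X^{\log H}=H^6(\Gamma+1)^{\log H}$, this is the stated bound.

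**Accuracy.** Every empirical mean uses fresh episodes. By Hoeffding's inequality and a union bound, all of them are within $\eta$ of the true means with probability at least $1-\delta$. On this event:

- the choice of the last state loses at most $2\eta H$, by Lemma 4;
- completion loses at most $2\eta H\log H$, by Lemma 6;
- the choice of actions loses at most $2\eta$ per step.

The losses sum to at most $\varepsilon$.

**Memory.** The length at least halves between nested calls of Extend, so the recursion has depth $O(\log H)$. By Lemma 3, each call holds a constant number of skeletons with $O(B+H)$ states and a table of $O(B)$ running maxima. A base call also holds one action sequence. Every score is a multiple of $1/n_0$ in $[0,H]$. Each stored item therefore takes $O(\log(SAHn_0))=O(\log(SAH/(\varepsilon\delta)))$ bits. ∎

### Proof of Corollary 1

In the stated range and for large $S$, we have $R\ge(S/m)^{1/2}$. Theorem 1 then gives the lower bound with $c_1=1/24$.

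For the upper bound, take $B=\lfloor m/\log^3S\rfloor\ge H$. The algorithm uses $O(B\log^2S)\le m$ bits, and $1+\lceil S/B\rceil\le(S/m)^3$. The factor $H^8$ and the logarithmic factors are at most $(S/m)^{O(\log H)}$.

For the last statement, Theorem 2 with $B=S$ gives sufficiency. If $m=o(S/\log S)$, apply Theorem 1 with memory $\max(m,H)$. Then $R\to\infty$ and $d=\Omega(\log S)$, so $N^*(m)\ge S^{\omega(1)}$. ∎

### Proof of Corollary 2

Write $\tau=C\sqrt{\log n}$ and $m=\lfloor n2^{-\tau}\rfloor$.

For the lower bound, take $H=\lfloor2^{\tau/2}\rfloor$ and $S=\lfloor n/(H+1)\rfloor$. For large $n$, Theorem 1 applies with $R\ge2^{\tau/4}$ and $d\ge\tau/10$. It gives $N^*(m)\ge2^{\tau^2/120}=n^{C^2/120}$.

For the upper bound, let $g=2^{\lceil2\tau\rceil}$ and $B=\lceil n/g\rceil$. Each layer has at most $g$ blocks, so we may take $\Gamma=g$ and $X\le128g$. Some residue class of layers modulo $g$ contains at most $n/g$ states. Add fewer than $g$ dummy layers at each end, with one state each, so that the first and last layers belong to this class. Call the layers in this class *landmark layers*.

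Process the landmark layers in order. For every reachable landmark state, store a score and a parent in the previous landmark layer. To process a state $x$, complete a copy of its chain of parents. Then call Extend on that copy with the stored score of $x$, length $g$, and each block of the next landmark layer. Each target keeps its best estimate and the corresponding parent. At the end, complete the chain of the best final state and choose actions as before.

By Lemma 4 and induction, the score of a landmark state $y$ in layer $h$ is at least $\rho(s_0,y)-\eta h$, and at most the value of its chain plus $\eta h$. Together with Lemma 6, this bounds the total loss by $2\eta(H+2g)(\log g+2)$. An inverse-polynomial $\eta$ therefore suffices.

By Lemmas 5 and 6, there are $\mathrm{poly}(n)\,X^{\log g}=n^{O(C^2)}$ base calls. With $n_0$ chosen by Hoeffding's inequality as above, each uses $\mathrm{poly}(n)$ episodes. The memory is $O((n/g+\sqrt n+g)\log^2n)$ bits, which is at most $m$ for large $n$. ∎
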